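# CONVERGENCE OF THE ELLIPSOIDS IN THE ELLIPSOID ALGORITHM FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The ellipsoid algorithm drives the volume of its ellipsoids to zero. We ask whether it does the same to their diameter. Assume that arithmetic is exact, that an optimal solution is interior to the initial ellipsoid, and that each cut comes from a single constraint or from the objective function. For a nondegenerate problem in $n\ge2$ variables we prove that the ellipsoids converge linearly to the optimal vertex, with central or deep cuts taken in any order. Constraint dropping then identifies the optimal basis in $O(n^2L)$ iterations on integer data of length $L$. For deep cuts and a full-dimensional feasible region, the diameter tends to zero under every choice of cuts if and only if every optimal dual solution has at least $n$ positive components. Surrogate cuts can destroy convergence, even on a nondegenerate problem.

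Key words: Ellipsoid Algorithm, Linear Programming, Convergence of Iterates, Constraint Dropping, Surrogate Cuts.

## 1. Introduction

We study the shape of the ellipsoids $E_k$ generated by the algorithm of Yudin and Nemirovskii [16], Shor [12] and Khachian [9] for the problem

$$\text{minimize } c^{\mathrm T}x \quad\text{subject to } a_i^{\mathrm T}x\le\beta_i,\quad i=1,\dots,m, \tag{1.1}$$

where $x\in R^n$, $n\ge 2$ and $c\ne0$. The usual analysis shows that the volume of $E_k$ falls geometrically, and concludes that the best feasible point found is nearly optimal. It does not locate the current center. An ellipsoid of tiny volume may be very long, and a central cut lengthens the ellipsoid in all directions parallel to the cut.

The distinction matters in the implementation of Goldfarb and Todd [7]. They drop a constraint when it holds strictly throughout $E_k$. When only $n$ constraints remain, their routine *Vertex* solves the corresponding equations and tests the result for optimality. They also obtain lower bounds on the optimal value by minimizing $c^{\mathrm T}x$ over $E_k$. All these devices succeed if $E_k$ shrinks to the optimal solution. Does it?

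We assume throughout that arithmetic is exact and that an optimal solution $x^*$ lies in the interior of $E_0$. We call (1.1) *nondegenerate* if exactly $n$ constraints are binding at $x^*$, with linearly independent normals and positive multipliers.

Section 2 expresses $E_k$ through weights on the inequalities. In Section 3 we show, for a class of problems that includes the nondegenerate ones, that

$$\operatorname{diam}E_k\le Ce^{-\kappa k}\qquad\text{for every }\kappa<\kappa_n,$$

where $\kappa_n>1/(16n^2)$ is explicit and $n^2\kappa_n\to 1/2$. Each cut may come from any violated constraint or from the objective function, and may be central, deep or anything in between. For large $n$ the longest axis therefore shrinks at essentially the rate guaranteed for the geometric mean of the axes. Section 4 treats arbitrary degenerate vertices, for deep cuts and a full-dimensional feasible region, and gives a necessary and sufficient condition for convergence under every choice of cuts. Section 5 contains examples. One is a nondegenerate problem in two variables on which the algorithm of [7], with its surrogate cuts and a small tolerance, never stops.

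We close this section with some comments on earlier work. The nearest result is due to Goffin [4]. For a full rank system of linear *equations*, processed cyclically, he proved that every axis shrinks geometrically. In [6] he studied the limiting ellipsoids of the deepest, or least shallow, cut method for linear inequalities. The survey [1, Appendix C] has examples without a full-dimensional feasible region in which the centers converge to an infeasible point.

For optimization, the convergence theorems known to us concern the best value found or an accuracy certificate [5, 11], and the recent analyses [10, 14] measure progress by a volume or a potential function. Exact solutions are obtained from the ellipsoid algorithm by additional procedures [3, 8], while Ye [15] eliminates constraints with the ellipsoids of an interior point method. We know of no earlier proof that the ellipsoids, or the full sequence of centers, converge on nondegenerate linear programs.

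Our starting point, Lemma 2.1(i), is due to Todd [13]. The description of $E_k$ by weights on the inequalities is that of Burrell and Todd [2].

## 2. Cuts and weights

Write $a_0=c$, and let $\beta_0$ be the optimal value of (1.1), which the algorithm need not know. Scale the $a_i$ to unit length and move the origin to $x^*$. Then all $\beta_i\ge0$, and

$$J=\{i\mid \beta_i=0\}$$

consists of the index $0$ and the binding constraints.

Let $E_k=\{x\mid (x-x_k)^{\mathrm T}B_k^{-1}(x-x_k)\le1\}$. Iteration $k$ selects an index $i\in\{0,\dots,m\}$ and a cut $a_i^{\mathrm T}x\le b_k$ with

$$\beta_i\le b_k\le a_i^{\mathrm T}x_k. \tag{2.1}$$

The cut is *central* if $b_k=a_i^{\mathrm T}x_k$. A cut on a constraint is *deep* if $b_k=\beta_i$. Condition (2.1) also covers all the objective function cuts of [7, Section 3]. We call any sequence of such iterations a *run*.

Put $a=a_i$ and, omitting the subscript $k$ where convenient,

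$$w=(a^{\mathrm T}B_ka)^{1/2},\qquad \alpha=\frac{a^{\mathrm T}x_k-b}{w},\qquad t=\frac{a^{\mathrm T}x_k}{w},\qquad l=(1-t)w .$$

If the origin is interior to $E_k$, then $0\le\alpha\le t<1$. The minimum of $a^{\mathrm T}x$ over $E_k$ is $-l$, and $b+l=(1-\alpha)w$. The next ellipsoid is given by [7, Theorem 2.1]:

$$x_{k+1}=x_k-\tau\frac{B_ka}{w},\qquad B_{k+1}=\delta\Big(B_k-\sigma\frac{B_kaa^{\mathrm T}B_k}{w^2}\Big),$$

$$\tau=\frac{1+n\alpha}{n+1},\qquad \sigma=\frac{2\tau}{1+\alpha},\qquad \delta=\bar\delta(1-\alpha^2),\qquad \bar\delta=\frac{n^2}{n^2-1}.$$

We set

$$p=\log\frac n{n-1},\qquad q=\log\frac{n+1}n,$$

so that $\bar\delta=e^{p-q}$. Let $\rho_k=\delta_0\cdots\delta_{k-1}$, with $\rho_0=1$, and define

$$H_k=\rho_kB_k^{-1},\qquad Q_k(x)=(x-x_k)^{\mathrm T}H_k(x-x_k)-\rho_k,\qquad \mu_k=-Q_k(0).$$

Thus $E_k=\{x\mid Q_k(x)\le0\}$ and $\mu_0>0$.

**Lemma 2.1.** *Suppose $\mu_k>0$, and let $\lambda_k=\sigma\rho_k/((1-\sigma)w^2)$. Let $w_+$ and $t_+$ be the values of $w$ and $t$ for the same normal $a$ and the ellipsoid $E_{k+1}$. Then:*

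(i) $Q_{k+1}(x)=Q_k(x)+\lambda_k(a^{\mathrm T}x-b)(a^{\mathrm T}x+l)$;

(ii) $\det H_{k+1}\ge e^{p+q}(1+\alpha)^2\det H_k$;

(iii) $\rho_{k+1}/n\le\lambda_k(b+l)^2\le3\rho_{k+1}$;

(iv) $t_+\ge-1/n$, *with equality if $b=0$, and*

$$\frac{\rho_{k+1}(1+t_+)}{w_+}\le\min\Big\{\frac{\mu_{k+1}}{\mu_k},\ e^p(1+\alpha)\Big\}\,\frac{\rho_k(1+t)}{w}.$$

**Proof.** Direct calculation gives

$$1-\sigma=\frac{(n-1)(1-\alpha)}{(n+1)(1+\alpha)},\qquad \delta(1-\sigma)=(1-\tau)^2,\qquad w_+=(1-\tau)w,$$

and $H_{k+1}=H_k+\lambda_kaa^{\mathrm T}$. So the two sides of (i) have the same quadratic part. The gradient of the right side at $x_{k+1}$ is

$$\big(\lambda_kw(1+\alpha-2\tau)-2\tau\rho_k/w\big)a=0.$$

Both sides vanish at the point $x_k-B_ka/w=x_{k+1}-B_{k+1}a/w_+$. This proves (i).

The ratio of the determinants in (ii) is $1/(1-\sigma)$, and $1/(1-\alpha)\ge1+\alpha$. Part (iii) follows from

$$\frac{\lambda_k(b+l)^2}{\rho_{k+1}}=\frac{2(n+1)(1+n\alpha)}{n^2(1+\alpha)}.$$

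For (iv), note that $a^{\mathrm T}x_{k+1}=b-w_+/n$, which gives the first assertion. Also $(1-t_+)w_+=l$, so $t_+\le t$. Since $\rho_{k+1}/w_+=e^p(1+\alpha)\rho_k/w$, we obtain the second bound in the minimum.

The minimum of $Q_k$ on the hyperplane $a^{\mathrm T}x=0$ is $-\rho_k(1-t^2)$. Hence $\rho_k(1-t^2)\ge\mu_k$. On this hyperplane $Q_k-Q_{k+1}$ equals the constant $\lambda_kbl=\mu_{k+1}-\mu_k\ge0$. Therefore

$$\frac{\rho_{k+1}(1-t_+^2)}{\rho_k(1-t^2)}=1+\frac{\mu_{k+1}-\mu_k}{\rho_k(1-t^2)}\le\frac{\mu_{k+1}}{\mu_k}.$$

Substituting $1-t=l/w$ and $1-t_+=l/w_+$ gives the first bound. ∎

By induction the origin is interior to every $E_k$, and

$$0<\mu_0\le\mu_1\le\dots\le\mu_k\le\rho_k\le\bar\delta^k. \tag{2.2}$$

The numbers $\pi_k=\bar\delta^k/\rho_k=\prod_{j<k}(1-\alpha_j^2)^{-1}$ are nondecreasing and at least $1$.

From now on $C$ denotes positive constants, not always the same, that depend neither on $k$ nor on the run. Choose $\eta\in(0,1]$ no larger than any $\beta_i$ with $i\notin J$, and no larger than the least singular value of any matrix whose columns are linearly independent vectors $a_i$, $i\in J$.

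The *weight* $\Lambda_{ij}$ of index $i$ at iteration $j$ is the sum of the $\lambda$'s of the cuts made on $i$ before iteration $j$. Thus

$$H_j=H_0+\sum_i\Lambda_{ij}a_ia_i^{\mathrm T},\qquad\text{and so}\qquad \Lambda_{ij}\le\frac{\rho_j}{a_i^{\mathrm T}B_ja_i}. \tag{2.3}$$

Let $\theta_k$ be the least eigenvalue of $H_k$. It is nondecreasing in $k$, and $\operatorname{diam}E_k=2(\rho_k/\theta_k)^{1/2}$. Put

$$M_k=\max\{\theta_k,\rho_0,\dots,\rho_k\}\ge 1.$$

Now fix $k\ge 1$. Call an index $i$, and every cut made on it, *heavy* if $\Lambda_{ik}>4M_k/\eta^2$, and *light* otherwise. For $j\le k$, let $R_j$ be $Q_0$ plus the terms contributed in Lemma 2.1(i) by the light cuts before iteration $j$.

**Lemma 2.2.** *The heavy indices lie in $J$, and their normals do not span $R^n$. For $j\le k$ we have $R_j(x)=x^{\mathrm T}K_jx+r_j^{\mathrm T}x+R_j(0)$, where $K_j$ and $H_j-K_j$ are positive semidefinite and*

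$$\|K_j\|\le CM_k,\qquad \|r_j\|\le C(M_k\bar\delta^j)^{1/2},\qquad R_j(0)\le-\mu_0 .$$

**Proof.** Let $i\notin J$, and let $j<k$ be the last iteration that uses $i$, if there is one. Then $w_j\ge b_j+l_j\ge\eta$. By (2.3) and Lemma 2.1(iii),

$$\Lambda_{ik}=\Lambda_{ij}+\lambda_j\le(\rho_j+3\rho_{j+1})/\eta^2,$$

so $i$ is light. If the heavy normals spanned $R^n$, then (2.3) would give $\theta_k\ge4M_k$, which is impossible.

The assertions about $K_j$ and $R_j(0)$ are immediate. A light cut at iteration $s$ adds to $r_j$ a vector of length at most $\lambda_s(b_s+l_s)\le(3\lambda_s\bar\delta^{s+1})^{1/2}$. The light $\lambda_s$ sum to at most $CM_k$, and $\sum_{s<j}\bar\delta^{s+1}\le n^2\bar\delta^j$. The Cauchy–Schwarz inequality now bounds $\|r_j\|$. ∎

**Lemma 2.3.** *If $\kappa>0$ and $M_k/\rho_k\ge e^{2\kappa k}/C_0$ for all $k$, then $\operatorname{diam}E_k\le Ce^{-\kappa k}$.*

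**Proof.** Let $k_0$ be the least nonnegative integer with $e^{2\kappa k_0}>C_0$. Given $k$, choose $j\le k$ to maximize $\rho_j$. If $j\ge k_0$, then $M_j>\rho_j$, so that $\rho_j<M_j=\theta_j\le\theta_k$. Otherwise $\rho_j\le\bar\delta^{k_0}\le(\bar\delta^{k_0}/\theta_0)\theta_k$. In both cases $M_k\le C\theta_k$, and the result follows. ∎

## 3. Vertices in general position

We say that $x^*$ is in *general position* if any $n$ or fewer of the vectors $a_i$, $i\in J$, are linearly independent. Any number of constraints may be binding. A nondegenerate problem has this property, since the only linear relation among its $n+1$ vectors involves all of them. Define

$$\kappa_n=\frac qp\cdot\frac{p+q}{2n}-\frac{p-q}2 .$$

From $nq\ge(n-1)p$, $p+q\ge2/n$ and $p-q\le1/(n^2-1)$ we get

$$n^2\kappa_n\ge\frac{n-1}n-\frac{n^2}{2(n^2-1)} .$$

The right side exceeds $1/10$ for $n\ge3$, and $4\kappa_2=0.067\ldots$. Hence $\kappa_n>1/(16n^2)$ for all $n\ge2$. Also $n^2\kappa_n\to1/2$.

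**Theorem 3.1.** *Let $x^*$ be in general position and interior to $E_0$, and let $0<\kappa<\kappa_n$. There is a constant $C$, depending only on the problem, $E_0$ and $\kappa$, such that every run satisfies*

$$\|x_k-x^*\|\le\operatorname{diam}E_k\le Ce^{-\kappa k}\qquad\text{for all }k.$$

**Proof.** Fix $k\ge1$ and write $M=M_k$. By Lemma 2.2 and general position, there are fewer than $n$ heavy normals and they are linearly independent. We bound the weight of each, and then compare the result with the growth of $\det H_k$.

Let $i$ be heavy. In this proof $w_j$ and $t_j$ denote $(a_i^{\mathrm T}B_ja_i)^{1/2}$ and $a_i^{\mathrm T}x_j/w_j$, whichever index iteration $j$ uses. Note that $|t_j|<1$. Set

$$X_j=\frac{\rho_j}{w_j\bar\delta^{j/2}},\qquad Z_j=X_j(1+t_j).$$

Let $u_j$ be the sum of $\lambda_s(l_s-b_s)$ over the iterations $s<j$ that use $i$. We claim that for all $j\le k$,

$$0\le X_j-(\Lambda_{ij}/\pi_j)^{1/2}\le\epsilon,\qquad \Big|X_jt_j+\frac{u_j}{2\bar\delta^{j/2}}\Big|\le\epsilon,\qquad\text{where }\epsilon=CM^{1/2}. \tag{3.1}$$

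To see this, choose $v$ orthogonal to the other heavy normals, with $a_i^{\mathrm T}v=1$ and $\|v\|\le1/\eta$. The number $\rho_j/w_j^2$ is the minimum of $y^{\mathrm T}H_jy$ subject to $a_i^{\mathrm T}y=1$. Hence

$$\Lambda_{ij}\le\rho_j/w_j^2\le\Lambda_{ij}+v^{\mathrm T}K_jv\le\Lambda_{ij}+CM, \tag{3.2}$$

which gives the first part of (3.1). Next, $v^{\mathrm T}\nabla Q_j(x_j)=0$ reads

$$2\Lambda_{ij}a_i^{\mathrm T}x_j+u_j=-r_j^{\mathrm T}v-2v^{\mathrm T}K_jx_j .$$

Since $x_j^{\mathrm T}K_jx_j\le x_j^{\mathrm T}H_jx_j\le\rho_j$, the right side is at most $C(M\bar\delta^j)^{1/2}$ in absolute value. By (3.2), the difference $\rho_j/w_j^2-\Lambda_{ij}$ is at most the geometric mean of $CM$ and $\rho_j/w_j^2$. As $|a_i^{\mathrm T}x_j|\le w_j$, replacing $\Lambda_{ij}$ by $\rho_j/w_j^2$ changes the left side by at most $C(M\rho_j)^{1/2}$. This proves (3.1).

We now follow $Z$ through the run. Let $\chi=(p+q)/(2p)$, so that $0<\chi<1$ and $e^{(1-\chi)p}=\bar\delta^{1/2}$. If iteration $j$ uses $i$, then Lemma 2.1(iv) and the inequality $\min\{y,z\}\le y^\chi z^{1-\chi}$ give

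$$Z_{j+1}\le g_jZ_j,\qquad\text{where } g_j=(1+\alpha_j)(\mu_{j+1}/\mu_j)^\chi\ge1 . \tag{3.3}$$

Also $X_{j+1}\le2Z_{j+1}$, because $t_{j+1}\ge-1/2$.

Let $j'<k$ be the next iteration that uses $i$, and put $\zeta=\bar\delta^{-(j'-j-1)/2}\le1$. The weight of $i$ and the sum $u$ have the same values at $j+1$ and at $j'$. Moreover $t_{j'}\ge0$ by (2.1). Hence (3.1) yields

$$X_{j'}\le X_{j+1}+\epsilon,\qquad 0\le X_{j'}t_{j'}\le\zeta X_{j+1}t_{j+1}+2\epsilon . \tag{3.4}$$

If $t_{j+1}\ge0$, then $Z_{j'}\le Z_{j+1}+3\epsilon$. If $t_{j+1}<0$, then $Z_{j'}\le X_{j+1}+3\epsilon$, and (3.4) also shows that

$$X_{j+1}-Z_{j+1}=X_{j+1}|t_{j+1}|\le2\epsilon/\zeta.$$

So, for any fixed $T\ge1$,

$$Z_{j'}\le\begin{cases}Z_{j+1}+5\epsilon\bar\delta^{T/2}&\text{if }j'-j\le T,\\ 2Z_{j+1}+3\epsilon&\text{if }j'-j>T.\end{cases} \tag{3.5}$$

The second case occurs at most $k/T$ times.

At the first cut on $i$ its weight is zero, so $Z\le2\epsilon$. Let $G_i$ be the product of the $g_j$ over the iterations $j<k$ that use $i$. By (3.3) and (3.5), just after the last of them we have

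$$X\le 2Z\le10k\epsilon\,\bar\delta^{T/2}\,2^{k/T}G_i.$$

The first part of (3.1) then gives, with $C$ now depending on $T$,

$$\Lambda_{ik}\le Ck^24^{k/T}M\pi_kG_i^2 . \tag{3.6}$$

The matrix $H_k$ is bounded above by $CMI$ plus the heavy terms $\Lambda_{ik}a_ia_i^{\mathrm T}$. Adding one such term multiplies the determinant by at most $1+\Lambda_{ik}/(CM)$. Each iteration contributes to at most one $G_i$, so the ratios $\mu_{j+1}/\mu_j$ are counted only once in all. By (3.6) and (2.2),

$$\det H_k\le\big(Ck^24^{k/T}M\pi_k\big)^n\,(\bar\delta^k/\mu_0)^{2\chi}\prod_{j<k}(1+\alpha_j)^2 .$$

On the other hand, Lemma 2.1(ii) gives

$$\det H_k\ge e^{(p+q)k}\det H_0\prod_{j<k}(1+\alpha_j)^2 .$$

Since $p+q-2\chi(p-q)=(p+q)q/p$ and $\pi_k=e^{(p-q)k}/\rho_k$, we conclude that

$$M_k/\rho_k\ge C^{-1}k^{-2}4^{-k/T}e^{2\kappa_nk}.$$

Choose $T$ with $(\log4)/T\le\kappa_n-\kappa$. Then $M_k/\rho_k\ge e^{2\kappa k}/C$, and Lemma 2.3 completes the proof. ∎

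The constant can be controlled. Let $\Omega$ be an upper bound for $m$, $n$, $1/\eta$, $1/\mu_0$, $\|B_0\|$ and $\|B_0^{-1}\|$. Take $\kappa=1/(20n^2)$ and $T=120n^2$. Then $\bar\delta^{T/2}$ is bounded by an absolute constant and $k^2e^{-(\kappa_n-\kappa)k}=O(n^4)$. Every $C$ in Lemma 2.2 and in the proof above is therefore at most a fixed power of $\Omega$. In Lemma 2.3 we have $k_0=O(n^2\log\Omega)$, so the same is true of $\bar\delta^{k_0}$. Thus

$$\operatorname{diam}E_k\le\Omega^{O(1)}e^{-k/(20n^2)}. \tag{3.7}$$

The algorithm of [7, Section 5] starts from a box that contains $x^*$. It enlarges the box by a factor $1+2\nu$, adds the enlarged bounds as constraints, and takes the circumscribed ellipsoid as $E_0$. We regard $\nu>0$ as fixed.

**Corollary 3.2.** *Let* (1.1) *be nondegenerate, and let it and the box have integer data of total length $L$. Run the algorithm of* [7] *without surrogate cuts, calling* Vertex *whenever possible. Unless its tolerances or its iteration limit stop it sooner, it stops with the exact optimal vertex within $O(n^2L)$ iterations.*

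**Proof.** The iterations form a run, and $\mu_0\ge1-(1+2\nu)^{-2}$. Cramer's rule gives $\eta\ge2^{-O(L)}$, so we may take $\Omega=2^{O(L)}$. By (3.7), $\operatorname{diam}E_k<\eta$ after $O(n^2L)$ iterations. Every nonbinding constraint then holds strictly on $E_k$ and is dropped. A binding constraint is never dropped, since its hyperplane passes through an interior point of $E_k$. So *Vertex* is called with the optimal basis. ∎

**Remarks.** (1) With central cuts, the geometric mean of the axes decreases at exactly the exponential rate $(p+q)/(2n)-(p-q)/2$. Hence $\kappa_n$ cannot be improved by more than a factor $1+O(1/n)$.

(2) The proof of Theorem 3.1 gives the index $0$ no special role. It therefore applies to the classical ellipsoid method for minimizing $f(x)=\max_i(a_i^{\mathrm T}x-\gamma_i)$, whose iterations form a run for the system $a_i^{\mathrm T}x\le\gamma_i+\min f$. If a minimizer is interior to $E_0$ and any $n$ or fewer of the gradients active there are independent, the whole sequence of iterates converges to it linearly.

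## 4. Degenerate vertices

When the binding normals are not in general position, we cannot isolate one heavy inequality from the others. For deep cuts we can treat the heavy constraints together, at some cost in the rate. Call a run *deep* if all its cuts on constraints are deep. Its objective function cuts may be any that satisfy (2.1).

**Theorem 4.1.** *Suppose that the feasible region of* (1.1) *has nonempty interior and that $x^*$ is interior to $E_0$. The following are equivalent.*

(a) *Every optimal dual solution has at least $n$ positive components.*

(b) *There is a constant $C$ such that $\operatorname{diam}E_k\le Ce^{-k/(64n^2)}$ in every deep run.*

(c) *In every infinite deep run, $\operatorname{diam}E_k\to0$.*

**Proof.** Clearly (b) implies (c).

Suppose (a) fails. Then $c$ and fewer than $n$ binding normals have a vanishing combination with positive coefficients. At any center one of these vectors has $a_i^{\mathrm T}x_k\ge0$, so there is an infinite deep run that uses only these vectors, with all $b_k=0$. They are all orthogonal to some $y\ne0$. By Lemma 2.1(i), every $E_k$ meets the line spanned by $y$ in the same segment. Thus (c) fails.

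Now assume (a). Call a set of vectors *positively dependent* if a nontrivial nonnegative combination of them vanishes. The binding constraint normals are not positively dependent, because the feasible region has interior. Since their cone contains $-c$, it does not contain $c$. By (a), no $n$ or fewer of the $a_i$, $i\in J$, are positively dependent. If $n=2$, it follows that $x^*$ is in general position once repeated constraints are identified, and Theorem 3.1 applies. So let $n\ge3$.

Fix $k\ge1$ and write $M=M_k$. The heavy normals lie in a proper subspace. By Carathéodory's theorem they are not positively dependent. The theorems of the alternative of Gordan and Motzkin now provide vectors $v'$ and $v$ such that

$$a_i^{\mathrm T}v'\le-1\ \text{ for all heavy } i,$$

$$a_i^{\mathrm T}v\le-1\ \text{ for all heavy } i\ne0,\qquad c^{\mathrm T}v=0\ \text{ if $0$ is heavy}.$$

For $v$ we have also used that $c$ is not in the cone of the binding constraint normals. There are finitely many possible heavy sets, so we may take $\|v\|,\|v'\|\le C$.

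*Step 1: a bound for all cuts.* We show that

$$(b_j+l_j)^{-2}\le CM_k\bar\delta^k\qquad\text{for all }j<k. \tag{4.1}$$

For a light cut this follows from Lemma 2.1(iii), since $\lambda_j\le CM$ and $\rho_{j+1}\ge\mu_0$.

For the heavy cuts, let $y=sv'$ with $s=(CM\bar\delta^k)^{-1/2}$. By Lemma 2.2 we can take $C$ so large that $R_j(y)\le0$ for all $j\le k$. If $y$ lies in $E_0,\dots,E_{j-1}$, then each heavy term $\lambda(a^{\mathrm T}y-b)(a^{\mathrm T}y+l)$ of $Q_j(y)$ is nonpositive, and so $y\in E_j$. Thus $y$ lies in all these ellipsoids, and every heavy cut has $l_j\ge-a^{\mathrm T}y\ge s$. This proves (4.1). With Lemma 2.1(iii) it gives

$$\|H_k\|\le CkM\bar\delta^{2k}. \tag{4.2}$$

*Step 2: a better bound for the constraints.* Let $P$ be the set of iterations $j<k$ that use a heavy index other than $0$. For $j\in P$, with normal $a$, we have $b_j=0$. Put $d_j=l_j/|a^{\mathrm T}v|$ and $\gamma_j=\lambda_j(a^{\mathrm T}v)^2$. Along the line spanned by $v$,

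$$Q_j(sv)=R_j(sv)+\sum_{j'\in P,\ j'<j}\gamma_{j'}\,s(s-d_{j'})-\phi_j, \tag{4.3}$$

where the constant $\phi_j\ge0$ comes from any heavy objective function cuts.

Fix $j\in P$ and write $d=d_j$. Let $S$ be the sum of the $\gamma_{j'}$ in (4.3), and let $\bar d$ be the least of the $d_{j'}$ there, with $\bar d=\infty$ if there are none. Set $U=(M\bar\delta^j)^{1/2}$ and $W_j=U/\rho_{j+1}$. We claim that

$$1/d\le1/\bar d+CW_j . \tag{4.4}$$

Differentiating (4.3) at $s=0$ gives $-2v^{\mathrm T}H_jx_j\le r_j^{\mathrm T}v\le CU$. Work in the inner product defined by $B_j^{-1}$. Let $N$ be the length of $v$, and let $\omega=|a^{\mathrm T}v|/w_j\le N$. The components of $v$ and $x_j$ along the unit vector $B_ja/w_j$ are $-\omega$ and $\alpha=\alpha_j$, and $x_j$ has length less than $1$. Hence

$$-CU/\rho_j\le v^{\mathrm T}B_j^{-1}x_j\le-\alpha\omega+N(1-\alpha^2)^{1/2}.$$

Since also $(1-\alpha)\omega\le N(1-\alpha^2)^{1/2}$, we get

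$$\omega\le CU/\rho_j+2N(1-\alpha^2)^{1/2}.$$

Now $1/d=\omega/(1-\alpha)\le2\omega/(1-\alpha^2)$ and $(1-\alpha^2)\rho_j=\rho_{j+1}/\bar\delta$. Moreover $\rho_jN^2\le S+CM$ and $M\rho_{j+1}\le\bar\delta U^2$. Therefore, for some constant $C_1$,

$$1/d\le C_1\big(W_j+(S/\rho_{j+1})^{1/2}\big).$$

In proving (4.4) we may assume that $d<\bar d$ and $1/d>2C_1W_j$. Then $Sd^2\ge\rho_{j+1}/(2C_1)^2$, so $\bar d$ is finite, and also $Md\le CU$. The point $dv$ lies on the hyperplane $a^{\mathrm T}x=-l_j$, which supports $E_j$. So $Q_j(dv)\ge0$, and (4.3) gives

$$Sd(\bar d-d)\le R_j(dv)\le CUd+CMd^2\le CUd .$$

It follows that

$$\frac1d-\frac1{\bar d}\le\frac{\bar d-d}{d^2}\le\frac{CU}{Sd^2}\le CW_j,$$

which is (4.4).

Let $h=\lfloor k/4\rfloor$. For the iterations before $h$ we use (4.1) with $h$ in place of $k$, and for the later ones we use (4.4). Thus, for $j\in P$,

$$1/d_j\le C(M_h\bar\delta^h)^{1/2}+C\sum_{j'\in P,\ h\le j'\le j}W_{j'}.$$

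For the terms of this sum,

$$\rho_{j+1}W_{j'}^2=M\,\frac{\bar\delta^{j'}}{\rho_{j'+1}}\cdot\frac{\rho_{j+1}}{\rho_{j'+1}}\le M\pi_k\bar\delta^{k-h}.$$

Since $\lambda_j\le3\rho_{j+1}/d_j^2$, we obtain

$$\Lambda_{ik}\le Ck^3Y\quad\text{for all }i\ne0,\qquad\text{where } Y=\max\{M_h\bar\delta^{h+k},\ M\pi_k\bar\delta^{k-h}\}. \tag{4.5}$$

For light indices this holds because $Y\ge M$.

*Step 3: the determinant.* Let $D_j=(\det H_j)^{1/n}$. The least eigenvalue of $H_k$ is at most $M$, and the largest is bounded by (4.2). The objective function contributes a term of rank one to $H_k$, so by (4.5) the remaining eigenvalues are at most $Ck^3Y$. Hence

$$1\le Ck^{3n}\,(M\bar\delta^k/D_k)^2\,(Y/D_k)^{n-2}. \tag{4.6}$$

For $n\ge3$ the series for $p$ and $q$ give

$$\frac{p+q}{n(p-q)}\ge2\,\frac{1+1/(3n^2)}{1+9/(16n^2)}\ge1.95.$$

So $D_{j+1}\ge\bar\delta^{1.95}D_j$ by Lemma 2.1(ii). In particular $M_h\le\max\{D_h,\bar\delta^h\}\le CD_h$.

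Write $\Xi=M/\rho_k\ge1$, so that $M\le M\pi_k=\Xi\bar\delta^k$. Then

$$\frac{M\bar\delta^k}{D_k}\le C\,\Xi\,\bar\delta^{k/20},\qquad \frac Y{D_k}\le C\max\{\bar\delta^{2.95h-0.95k},\ \Xi\,\bar\delta^{0.05k-h}\}\le C\,\Xi\,\bar\delta^{-k/5}.$$

We substitute these in (4.6) and note that $(n-2)/5-1/10\ge n/30$. Since $\log\bar\delta>1/n^2$, we get

$$\Xi\ge C^{-1}k^{-3}\bar\delta^{k/30}\ge C^{-1}e^{k/(32n^2)}.$$

Lemma 2.3 now gives (b). ∎

Under condition (a), a deep run therefore drops every nonbinding constraint after finitely many iterations, and no later center violates one. We do not know whether (a) is also sufficient for central cuts when $x^*$ is not in general position.

## 5. Problems on which the ellipsoids do not shrink

The run used to show that (c) implies (a) cuts at the optimal value and ignores some violated constraints. In this section we give two examples in which the algorithm of [7, Section 5] makes its own choices. That algorithm selects the violated inequality with the largest $\alpha$. If the center also violates the current objective function cut, it combines that cut with the most violated constraint into the best surrogate cut, provided the optimal weights are nonnegative.

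Both examples rest on one observation. If all cuts from some iteration on have normals orthogonal to $y$, then the chord through $x^*$ in the direction $y$ satisfies all those cuts. It therefore lies in every later ellipsoid. Below, $x=(\xi_1,\xi_2)^{\mathrm T}$ and the normals are not scaled.

**Example 5.1.** Uniqueness of the optimal solution is not enough. Consider

$$\text{minimize }\xi_2\quad\text{subject to }\xi_2\ge0,\quad\xi_2\ge\xi_1,\quad\xi_2\ge-\xi_1 .$$

The origin is the only optimal solution, but condition (a) fails. Start from a box symmetric about the $\xi_2$-axis.

Suppose $x_k$ is on this axis and $B_k$ is diagonal. Below the origin the first constraint has the largest $\alpha$, and the objective function cut is not violated. At or above the origin all three constraints hold. In either case the normal of the cut is parallel to the axis, so $x_{k+1}$ is on the axis and $B_{k+1}$ is diagonal. Hence every $E_k$ contains the horizontal chord of $E_0$ through the origin.

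**Example 5.2.** Surrogate cuts cannot be admitted in Theorem 3.1 or Corollary 3.2. Consider

$$\text{minimize }\xi_1+\xi_2\quad\text{subject to }3\xi_1+5\xi_2\ge0,\quad\xi_1\ge0,\quad\xi_1\le1 .$$

Here $a_1=(-3,-5)^{\mathrm T}$, $a_2=(-1,0)^{\mathrm T}$ and

$$5c+a_1+2a_2=0, \tag{5.1}$$

so the problem is nondegenerate with $x^*=0$. Let the enlarged box have center $(1,1)^{\mathrm T}$ and half-widths $\sqrt2$ and $\sqrt6$, which is legitimate for $\nu\le1/5$. Then $x_0=(1,1)^{\mathrm T}$ and $B_0=\operatorname{diag}(4,12)$.

The point $x_0$ is feasible, and the search along $-c$ ends at the origin. So the first cut is $c^{\mathrm T}x\le0$, with $\alpha=1/2$. It gives

$$x_1=\begin{pmatrix}1/3\\-1\end{pmatrix},\qquad B_1^{-1}=\begin{pmatrix}3/4&1/2\\1/2&7/12\end{pmatrix},\qquad B_1^{-1}x_1=\frac{a_1}{12}.$$

We claim that every later cut is $\pm a_1^{\mathrm T}x\le0$. Such cuts keep $B_ka_1$ a positive multiple of $x_1$, and so keep the center of the form $x_k=s_kx_1$.

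If $0<s_k\le1$, only the first constraint is violated, and the cut is $a_1^{\mathrm T}x\le0$.

If $s_k<0$, the violated inequalities are the objective function cut and the second constraint. With $\bar A=[c,a_2]$, the weights of the best surrogate cut are

$$(\bar A^{\mathrm T}B_k\bar A)^{-1}\bar A^{\mathrm T}x_k=\bar A^{-1}B_k^{-1}x_k.$$

By (5.1) this is a positive multiple of $(5,2)^{\mathrm T}$. So the surrogate cut is used, and it is $-a_1^{\mathrm T}x\le0$.

In both cases $s_{k+1}=(1-\tau/\alpha)s_k$. We have $\alpha_1=1/\sqrt3$, and $\alpha_k=1/2$ for $k\ge2$ by Lemma 2.1(iv). Thus $-1/3\le s_{k+1}/s_k<0$, and the claim follows by induction.

The points $\pm(5/4,-3/4)^{\mathrm T}$ lie on the line $a_1^{\mathrm T}x=0$. At both of them,

$$(x-x_1)^{\mathrm T}B_1^{-1}(x-x_1)=9/16+1/3<1.$$

They therefore lie in $E_k$ for all $k\ge1$. One of them violates $\xi_1\le1$, so that constraint is never dropped and *Vertex* is never called. The other has objective value $-1/2$, and the lower bound from $E_0$ is $-2$. So the lower bound never exceeds $-1/2$, while the upper bound is $0$.

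The iteration limit of [7] applies only until a feasible point is found. Hence, with any tolerance $\epsilon_1<1/2$, the algorithm never stops. This does not conflict with [7, Theorem 5.1], since the algorithm holds the optimal solution from its first iteration and only fails to certify it. Without surrogate cuts, Theorem 3.1 shows that it terminates.

## References

[1] R.G. Bland, D. Goldfarb and M.J. Todd, "The ellipsoid method: a survey", *Operations Research* 29 (1981) 1039–1091.

[2] B.P. Burrell and M.J. Todd, "The ellipsoid method generates dual variables", *Mathematics of Operations Research* 10 (1985) 688–700.

[3] D. Dadush, L.A. Végh and G. Zambelli, "On finding exact solutions of linear programs in the oracle model", arXiv:2606.11820 (2026).

[4] J.-L. Goffin, "Convergence of a cyclic ellipsoid algorithm for systems of linear equalities", *Mathematical Programming* 22 (1982) 239–260.

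[5] J.-L. Goffin, "Convergence rates of the ellipsoid method on general convex functions", *Mathematics of Operations Research* 8 (1983) 135–150.

[6] J.-L. Goffin, "Variable metric relaxation methods, part II: The ellipsoid method", *Mathematical Programming* 30 (1984) 147–162.

[7] D. Goldfarb and M.J. Todd, "Modifications and implementation of the ellipsoid algorithm for linear programming", *Mathematical Programming* 23 (1982) 1–19.

[8] M. Grötschel, L. Lovász and A. Schrijver, *Geometric algorithms and combinatorial optimization* (Springer, Berlin, 1988).

[9] L.G. Khachian, "A polynomial algorithm in linear programming", *Soviet Mathematics Doklady* 20 (1979) 191–194.

[10] J. Lamperski, R.M. Freund and M.J. Todd, "An oblivious ellipsoid algorithm for solving a system of (in)feasible linear inequalities", arXiv:1910.03114 (2019).

[11] A. Rodomanov and Yu. Nesterov, "Subgradient ellipsoid method for nonsmooth convex problems", arXiv:2106.13340 (2021).

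[12] N.Z. Shor, "Cut-off method with space extension in convex programming problems", *Cybernetics* 13 (1977) 94–96.

[13] M.J. Todd, "On minimum volume ellipsoids containing part of a given ellipsoid", *Mathematics of Operations Research* 7 (1982) 253–261.

[14] M.J. Todd, "The ellipsoid method redux", arXiv:2301.07632 (2023).

[15] Y. Ye, "A 'build-down' scheme for linear programming", *Mathematical Programming* 46 (1990) 61–72.

[16] D.B. Yudin and A.S. Nemirovskii, "Informational complexity and effective methods of solution for convex extremal problems", *Ekonomika i Matematicheskie Metody* 12 (1976) 357–369.
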